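\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,mathtools,enumitem,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{setting}[theorem]{Setting}
\newtheorem{notation}[theorem]{Notation}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\g}{\mathfrak g}
\newcommand{\be}{\mathbf e}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\operatorname{id}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\tr}{\operatorname{Trace}}
\newcommand{\Vect}{\operatorname{Vec}}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}

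\begin{document}

\title{Frozen residual blocks: from universality to\\ polynomial complexity for Kolmogorov PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study residual neural networks (ResNets) whose blocks are taken from a fixed family of Lipschitz maps of $\R^k$, possibly a single map, so that the only adjustable real parameters are biases and small signed step sizes. We prove that such ResNets approximate all Lipschitz flows on compact sets if and only if the family avoids four explicit obstructions, and that they then do so at a polynomial rate. For $k\ge2$ we deduce that every such universal family, applied to $k$ coordinates at a time, overcomes the curse of dimensionality for Kolmogorov partial differential equations (PDEs) with constant diffusion and Lipschitz drift, uniformly on $[-1,1]^d$. The blocks depend neither on the PDE, nor on its dimension $d$, nor on the accuracy. We assume that the drift and the initial value are approximated by feedforward networks of polynomial size. If these have a Lipschitz activation, bounded depth, and polynomially bounded weights, then the state dimension $\max\{d+1,k\}$ suffices, and $d+1$ cannot be lowered. If they are ReLU networks of arbitrary depth with weights at most exponential in a polynomial, then a polynomial state dimension suffices. In particular, a single fixed block with one neuron is enough, for every Lipschitz activation that is neither affine nor periodic.
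\end{abstract}

\tableofcontents

\section*{Notation}
\addcontentsline{toc}{section}{Notation}

\begin{notation}[Vectors]
We write $\langle\cdot,\cdot\rangle$ and $\norm{\cdot}$ for the Euclidean scalar product and norm, $\be_1,\be_2,\dots$ for the standard basis, and $I$ for the identity matrix.
\end{notation}

\begin{notation}[Vector fields]
A vector field $X$ has Jacobian $DX$ and local flow $e^{tX}$. We put $\partial_X\phi=D\phi\,X$ and $(\ad X)Y=[X,Y]=DY\,X-DX\,Y$. The Lie derivative is $\mathcal L_X$. The space $\Vect(\R^k)$ of smooth vector fields carries the topology of locally uniform convergence of all derivatives. The $r$-jet of a field at a point is its Taylor polynomial of degree $r$ there.
\end{notation}

\section{Introduction}

Baggenstos and Salimova \cite{BS}, building on Jentzen et al.\ \cite{JSW}, proved that residual neural networks (ResNets) \cite{He} overcome the curse of dimensionality (CoD) for Kolmogorov PDEs with constant diffusion and nonlinear drift: accuracy $\eps$ in dimension $d$ is reached with polynomially many parameters in $d$ and $1/\eps$. Their result has since been extended to semilinear heat equations \cite{MS,Grad}. The ResNets in \cite{BS} are assembled from Euler--Maruyama schemes
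\begin{equation}\label{eq:scheme}
x_i=x_{i-1}+h_if(x_{i-1})+b_i .
\end{equation}
All steps share the block $f$, and the Brownian increments enter as the biases $b_i$. The block is a network for the drift, so it changes with the PDE, with $d$, and with $\eps$. The state dimension is $d$ times the number of Monte Carlo samples. The conclusion of \cite{BS} proposes to study recurrent ResNets and rank constraints on the weight matrices. This leads to the question of how severely the blocks can be constrained before the CoD returns.

We first determine which blocks are universal. Fix a Lipschitz map $f\colon\R^k\to\R^k$, or a family of them, and allow arbitrary biases and small step sizes of either sign in \eqref{eq:scheme}. Theorem~\ref{thm:class} shows that these ResNets approximate all Lipschitz flows on compact sets unless the blocks are all affine, have a common triangular form, have a common period, or preserve a common measure $e^{\langle\lambda,x\rangle}dx$ up to constant factors. Each of these four conditions prevents universality. The theorem also shows that a universal family always achieves a polynomial rate in $1/\eps$.

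Our main result, Theorem~\ref{thm:main}, states that universality in one dimension $k\ge2$ already implies polynomial complexity for Kolmogorov PDEs in all dimensions. The fixed blocks are applied to $k$ coordinates at a time, the input and the output are rescaled, and the error is measured uniformly on $[-1,1]^d$. As in \cite{BS}, the drift and the initial value must be approximable by feedforward neural networks (FNNs) of polynomial size. We need an additional bound on the weights of these FNNs. For FNNs with a Lipschitz activation, bounded depth, and polynomially bounded weights we obtain the state dimension $\max\{d+1,k\}$, which is optimal once $d+1\ge k$. For ReLU networks of any depth with weights at most exponential in a polynomial we obtain a polynomial state dimension. Under either assumption, complete weight sharing and weight matrices of rank one can be imposed simultaneously at polynomial cost (Corollary~\ref{cor:neuron}).

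There is a large literature on the universality of narrow ResNets and of control systems; see \cite{LJ,ZZY} for blocks with one neuron and \cite{AS,CLLS,CLT,LLS,RZ,TG} for the control viewpoint. Closest to our classification are the results on a nonlinear field supplemented by \emph{all affine} fields. Duan and Cai \cite{DC,CD} gave sufficient conditions in that setting and noted the obstruction of constant Jacobian determinants, and \cite{Sep} gives a characterization in dimension at least two. We supplement the blocks by translations only. On the quantitative side, Vardi et al.\ \cite{VYS} simulate wide ReLU networks efficiently by narrow ones, outside a set of small measure and with freely chosen weights. We know of no earlier result that derives polynomial rates, or the absence of the CoD, from the universality of a block. The statement is analogous to the Solovay--Kitaev theorem on universal quantum gates \cite{Kit}, although our rates are polynomial rather than polylogarithmic.

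The proof has three parts. First, we show that the Lie algebra generated by the translations and the mollified blocks is dense. This uses Cartan's classification \cite{MT,SS} and Razmyslov's method of recovering functions from alternating products of adjoint operators \cite{Raz1,Raz2}. Second, we turn density into a rate by conjugating with a contraction for a logarithmic time, a device familiar from the theory of pseudogroups \cite{Nak}. Third, we run the Monte Carlo paths one after another in the same $d$ coordinates, each forward and then backward. The coefficient networks are evaluated by borrowing occupied coordinates and restoring them afterwards, an idea of Ben-Or and Cleve \cite{BC}.

Section~\ref{sec:def} introduces the networks and the obstructions. Section~\ref{sec:lie} treats the Lie algebra and Section~\ref{sec:rate} the rates. Section~\ref{sec:local} simulates FNNs by fixed blocks, and Section~\ref{sec:pde} contains the main result. Section~\ref{sec:conc} discusses its scope.

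\section{FNNs and ResNets with frozen blocks}\label{sec:def}

\begin{definition}[FNNs]
An FNN $\theta$ of depth $D$ is a sequence of composable affine maps $T_1,\dots,T_D$. Its parameters are all entries of their matrices and bias vectors. Its realization with activation $a\colon\R\to\R$ is $\mathcal R_a\theta=T_D\circ a\circ T_{D-1}\circ\dots\circ a\circ T_1$, where $a$ acts on each component.
\end{definition}

\begin{definition}[Block families and their ResNets]
A \emph{block family} on $\R^k$ is a nonempty set $\F$ of $1$-Lipschitz maps $\R^k\to\R^k$. An \emph{$\F$-ResNet} is a finite sequence $\Theta=((f_i,h_i,b_i))_{i=1}^\ell$ in $\F\times[-\frac12,\frac12]\times\R^k$. Its realization $\mathscr R\Theta$ maps $x_0$ to $x_\ell$, where $x_i=x_{i-1}+h_if_i(x_{i-1})+b_i$. We put
\[
\mathscr P(\Theta)=\sum_{i=1}^\ell(1+\norm{b_i}),\qquad \mathscr Q(\Theta)=\sum_{i=1}^\ell h_i^2 ,
\]
and call $\mathscr P(\Theta)$ the \emph{cost} of $\Theta$.
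\end{definition}

The cost bounds both the length and the biases. Every realization is a bi-Lipschitz homeomorphism. The Lipschitz constant $1$ is a normalization, and in examples we tacitly multiply the blocks by suitable positive constants. If the blocks are realizations of FNNs, then $\Theta$ is a ResNet in the sense of \cite[Definition 3.1]{BS} with identity shortcuts.

\begin{definition}[Universality]
A ResNet $\Theta$ \emph{$\eps$-realizes} a map $\Psi$ on a set $K$ if $\sup_K\norm{\mathscr R\Theta-\Psi}\le\eps$ and $\mathscr Q(\Theta)\le\eps$. The family $\F$ is \emph{universal} if for every Lipschitz vector field $g$ on $\R^k$, every compact $K$, and every $\eps>0$ some $\F$-ResNet $\eps$-realizes $e^g$ on $K$.
\end{definition}

The condition on $\mathscr Q$ expresses that the steps are small, as they are in an Euler scheme on a fine grid. It strengthens the positive results. In the negative direction it is used only for the last of the following conditions.

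\begin{definition}[Obstructions]
A block family $\F$ is \emph{obstructed} if at least one of the following holds, and \emph{unobstructed} otherwise.
\begin{enumerate}[label=(O\arabic*)]
\item Every $f\in\F$ is affine.
\item There is a subspace $\{0\}\ne V\ne\R^k$ such that $f(x+v)-f(x)\in V$ for all $f\in\F$, $x\in\R^k$, $v\in V$.
\item There is $p\neq0$ such that $f(x+p)=f(x)$ for all $f\in\F$, $x\in\R^k$.
\item There is $\lambda\in\R^k$ such that for each $f\in\F$ the function $\dv f+\langle\lambda,f\rangle$ is constant almost everywhere.
\end{enumerate}
\end{definition}

The vector $\lambda$ cannot be omitted. For $H(x)=e^{-\norm x^2}$ on $\R^2$, the block $(\partial_2H+H,-\partial_1H)$ has nonconstant divergence and satisfies none of (O1)--(O3), but it satisfies (O4) with $\lambda=\be_2$.

\begin{lemma}\label{lem:nec}
An obstructed family is not universal.
\end{lemma}

\begin{proof}
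Under (O1), (O2), or (O3), every realization $\Phi$ is affine, satisfies $\Phi(x+v)-\Phi(x)\in V$ for $v\in V$, or satisfies $\Phi(x+p)=\Phi(x)+p$, respectively. These properties pass to limits. They fail for a compactly supported flow that moves the origin, in the second case to a point outside $V$.

Assume (O4) and let $\nu=e^{\langle\lambda,x\rangle}dx$. For $\abs h\le\frac12$ we have $\abs{\log\det(I+hDf)-h\dv f}\le kh^2$ almost everywhere. We apply the change of variables formula to each block. It gives for every $\Theta$ a number $\gamma>0$ such that
\[
\gamma e^{-k\mathscr Q(\Theta)}\nu(A)\le\nu(\mathscr R\Theta(A))\le\gamma e^{k\mathscr Q(\Theta)}\nu(A)
\]
for all Borel sets $A$. Let $e^g$ be the identity on a ball $A$ and map another ball $B$ onto a smaller concentric ball. Suppose that $\Phi_j=\mathscr R\Theta_j\to e^g$ locally uniformly and $\mathscr Q(\Theta_j)\to0$. Then $\nu(\Phi_j(B))/\nu(\Phi_j(A))\to\nu(B)/\nu(A)$. However, $\limsup\nu(\Phi_j(B))<\nu(B)$, while Brouwer's fixed point theorem gives $\liminf\nu(\Phi_j(A))\ge\nu(A)$. This is a contradiction.
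\end{proof}

\section{The Lie algebra of a block family}\label{sec:lie}

Throughout this section $\F$ is an unobstructed block family on $\R^k$. Let $\g^\circ$ be the Lie algebra generated by the constant fields and the convolutions $f*\rho$ with $f\in\F$ and $\rho\in C_c^\infty(\R^k)$. Let $\g$ be its closure in $\Vect(\R^k)$. Both are invariant under translations. Our aim is to prove $\g=\Vect(\R^k)$.

We use the following consequence of Cartan's classification of infinite Lie algebras; see \cite{SS} and, for the complete real list, \cite{MT}.

\begin{theorem}[Cartan]\label{thm:cartan}
Let $\mathfrak l$ be a closed infinite-dimensional Lie algebra of formal vector fields at $0\in\R^k$ whose values at $0$ span $\R^k$. Assume that its linear isotropy algebra $\{DX(0):X\in\mathfrak l,\ X(0)=0\}$ acts irreducibly on $\R^k$. Then $\mathfrak l$ contains all formal vector fields, or there is a formal volume form $\omega$ with $\mathcal L_X\omega\in\R\omega$ for all $X\in\mathfrak l$, or the linear isotropy algebra commutes with a complex structure on $\R^k$.
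\end{theorem}

The second alternative includes the Hamiltonian and conformally Hamiltonian algebras. The contact algebras do not occur because their linear isotropy is reducible.

\begin{lemma}\label{lem:jets}
For every $r$, every polynomial field of degree at most $r$ is the $r$-jet at $0$ of an element of $\g$.
\end{lemma}

\begin{proof}
Let $\mathfrak l$ be the formal closure of the Taylor series at $0$ of the elements of $\g$. It has the same finite jets as $\g$. Its linear isotropy algebra contains all matrices $D(f*\rho)(x)$, so it is irreducible because (O2) fails. If it commuted with a complex structure, each $f*\rho$ would be entire with bounded derivative, and Liouville's theorem would give (O1).

Suppose that a formal volume form $\omega=\pm e^\psi dx$ satisfies $\mathcal L_X\omega\in\R\omega$ for all $X\in\g$. Taking constant fields shows that $\nabla\psi$ is a constant vector $\lambda$. Then $\mathcal L_X\omega=(\dv X+\langle\lambda,X\rangle)\omega$, so the gradient of $\dv X+\langle\lambda,X\rangle$ vanishes at $0$ for all $X\in\g$. By translation invariance it vanishes everywhere, which gives (O4). Hence there is no such form.

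By Theorem~\ref{thm:cartan} it remains to exclude $\dim\mathfrak l<\infty$. In that case there is $r$ such that the $(r+1)$-jet at $0$ of $X\in\g$ is a linear function of its $r$-jet. The same relation holds at every point. The $r$-jet of $X$ therefore solves a linear differential equation along every line, and $X$ is determined by its $r$-jet at any one point. Thus $\g=\g^\circ$ is finite-dimensional, and translation by $v$ acts on it as $\exp(\ad v)$.

Suppose that $\g$ has a nonzero abelian ideal $\mathfrak n$. Then $\mathfrak n$ is translation invariant, and its values at $0$ form a nonzero subspace that is invariant under the linear isotropy algebra. So the values of $\mathfrak n$ span $\R^k$ at every point. An element of $\mathfrak n$ that vanishes at a point commutes with a local frame. It therefore vanishes near that point, and hence identically. It follows that a basis of $\mathfrak n$ is a frame. The volume form that equals $1$ on this frame satisfies $\mathcal L_X\omega=-\tr(\ad X|_{\mathfrak n})\omega$, which we have excluded.

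Consequently $\g$ is semisimple. Decompose its complexification into the joint generalized eigenspaces $\g_\zeta$ of $\partial_1,\dots,\partial_k$. For $\zeta\in\mathbb C^k$ the elements of $\g_\zeta$ are polynomial fields times $e^{\zeta\cdot x}$, and $[\g_\zeta,\g_{\zeta'}]\subseteq\g_{\zeta+\zeta'}$. For $\zeta\ne0$ the projection onto $\g_\zeta$ is a polynomial in the $\partial_j$ without constant term. All derivatives of $f*\rho$ of positive order are bounded, so its component in $\g_\zeta$ vanishes unless $\zeta\in i\R^k$. Hence only imaginary $\zeta$ occur in $\g$. Some nonzero $\zeta$ occurs, since otherwise each $f*\rho$ is a Lipschitz polynomial and (O1) holds.

The occurring $\zeta$ generate a nonzero free abelian group. Choose a nonzero homomorphism $m$ from this group to $\mathbb Z$. Multiplication by $i\,m(\zeta)$ on $\g_\zeta$ is a nonzero derivation that commutes with complex conjugation. By semisimplicity it equals $\ad Z$ for some $Z\in\g$. It annihilates the constant fields, so $Z$ is a nonzero constant. Since $\exp(2\pi\ad Z)$ is the identity, (O3) holds with $p=2\pi Z$. This contradiction completes the proof.
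\end{proof}

To pass from jets to approximation on compact sets we need a polynomial of the type constructed by Razmyslov \cite{Raz1,Raz2}. We include a proof of the form we use.

\begin{lemma}\label{lem:raz}
Let $N=k^2+2k$. There are $t\in\N$ and a real noncommutative polynomial $p$, multilinear in $tN$ variables and alternating in each of $t$ disjoint groups of $N$ variables, which does not vanish identically on $\ad\mathfrak{sl}_{k+1}(\R)$.
\end{lemma}

\begin{proof}
Multilinear identities are unaffected by complexification, so we may work with $\mathfrak s=\mathfrak{su}(k+1)$, which has dimension $N$. The operators $\hat y=\ad y$ are skew-symmetric for the negative Killing form. By Burnside's theorem their products span $\operatorname{End}(\mathfrak s)$. The Capelli polynomial
\[
c(z;w)=\sum_{\pi\in S_{N^2}}\operatorname{sgn}(\pi)\,w_0z_{\pi(1)}w_1\cdots z_{\pi(N^2)}w_{N^2}
\]
is nonzero on suitable matrix units. Substituting products of distinct variables for its arguments, we obtain a multilinear polynomial $c_0$ in, say, $m$ variables that does not vanish on $\ad\mathfrak s$. Since $c$ is alternating in $N^2=\dim\operatorname{End}(\mathfrak s)$ variables, every $A\in\operatorname{End}(\mathfrak s)$ satisfies
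\begin{equation}\label{eq:absorb}
\sum_{i}c(z_1,\dots,Az_i,\dots,z_{N^2};w)=N\tr(A)\,c(z;w).
\end{equation}
For $y=(y_1,\dots,y_N)\in\mathfrak s^N$ let $(G^{ij})$ be the adjugate of the Gram matrix $(-\tr(\hat y_i\hat y_j))$, and put
\[
P(y)=\sum_{i_1,j_1,\dots,i_m,j_m=1}^N G^{i_1j_1}\cdots G^{i_mj_m}\;c_0(\hat y_{i_1},\dots,\hat y_{i_m})\,c_0(\hat y_{j_1},\dots,\hat y_{j_m})^{\top}.
\]
Repeated use of \eqref{eq:absorb} removes the traces, and skew-symmetry removes the transpose. So $P$ is given by a homogeneous noncommutative polynomial of degree $2mN$ in $\hat y_1,\dots,\hat y_N$. At an orthonormal basis, $P$ is a sum of matrices $CC^\top$ that are not all zero. Hence $P\ne0$.

The tensor $\sum_{i,j}G^{ij}y_i\otimes y_j$ is invariant under the action of $\mathrm{SL}_N(\R)$ on tuples $y$, and so is $P$. By complete reducibility, the polynomial representing $P$ can be chosen as an invariant element of $(\R^N)^{\otimes2mN}$. By the first fundamental theorem of invariant theory \cite{Weyl}, these invariants are spanned by the tensors obtained from $(\be_1\wedge\dots\wedge\be_N)^{\otimes2m}$ by permuting the factors. Each of them is a polynomial of the required type, with $t=2m$, in which every group has been set equal to $(\hat y_1,\dots,\hat y_N)$. At least one of them does not vanish.
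\end{proof}

\begin{proposition}\label{prop:dense}
It holds that $\g=\Vect(\R^k)$.
\end{proposition}

\begin{proof}
Let $\mathcal A$ be the set of smooth $M\colon\R^k\to\R^{k\times k}$ with $M\g\subseteq\g$. It is a closed, unital, translation invariant algebra. For $X\in\g$ it is stable under $M\mapsto\partial_XM-DX\,M+M\,DX$, because this is the commutator of $\ad X$ with multiplication by $M$.

\textbf{Step i): a nonconstant multiplier.} Take $p$ from Lemma~\ref{lem:raz}. For smooth fields, $p(\ad X_1,\dots,\ad X_{tN})Y$ is a sum of constant matrices times
\[
\Bigl(\prod_i\partial^{\alpha_i}X_i^{j_i}\Bigr)\partial^\beta Y,\qquad \sum_i\abs{\alpha_i}+\abs\beta=tN,
\]
where $X^j$ denotes a component of $X$. By alternation, the pairs $(\alpha_i,j_i)$ within each group are distinct in every nonzero term. There are $k$ pairs with $\abs\alpha=0$ and $k^2$ pairs with $\abs\alpha=1$. So each group carries at least $k^2+2k=N$ derivatives. Hence $\beta=0$, all $\abs{\alpha_i}\le2$, and some $\abs{\alpha_i}$ equals $2$. The operator is thus multiplication by a matrix function $M$, and $M\in\mathcal A$ if all $X_i\in\g$.

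Not all coefficients vanish, because the projective vector fields form a copy of $\mathfrak{sl}_{k+1}(\R)$ in $\Vect(\R^k)$. Fix a nonzero term, and say $\abs{\alpha_1}=2$. By Lemma~\ref{lem:jets} choose $X_i\in\g$ with $3$-jet $x^{\alpha_i}\be_{j_i}$ for $i\ge2$, and $X_1\in\g$ with $3$-jet $x_1x^{\alpha_1}\be_{j_1}$. Then $M(0)=0$, and $\partial_1M(0)$ is a nonzero multiple of the chosen coefficient.

\textbf{Step ii): a scalar multiplier.} The set $\mathcal A(0)$ of values at $0$ is a linear space that contains $I$. Using fields $X$ with $X(0)=0$ and arbitrary $DX(0)$, we see that it is a Lie ideal of $\R^{k\times k}$. It is therefore $\R I$ or $\R^{k\times k}$. In the first case all elements of $\mathcal A$ are scalar, by translation invariance.

In the second case $\{\partial_1M(0):M\in\mathcal A,\ M(0)=0\}$ is a nonzero two-sided ideal, so it equals $\R^{k\times k}$. There is a multilinear polynomial $q$ whose values on $\R^{k\times k}$ are scalar and not all zero \cite{For}. Let $q(A_1,\dots,A_r)=I$. Choose $M_i\in\mathcal A$ with $M_1(0)=0$, $\partial_1M_1(0)=A_1$, and $M_i(0)=A_i$ for $i\ge2$. Then $q(M_1,\dots,M_r)=\phi I$ with $\partial_1\phi(0)=1$. In both cases the closed unital algebra $\mathcal B=\{\phi:\phi I\in\mathcal A\}$ contains a function $\phi$ with $\partial_1\phi(0)=1$.

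\textbf{Step iii): all multipliers.} The algebra $\mathcal B$ is stable under translations and under $\partial_X$ for $X\in\g$. If $X$ has $1$-jet $x_j\be_1$, then $\nabla(\partial_X\phi)(0)=\be_j$. So the gradients of $\mathcal B$ span $\R^k$ at every point. Suppose that $\mathcal B$ does not separate two points $x$ and $x+v$. Then all $\psi\in\mathcal B$ have period $v$. Applying this to $\psi$ and $\partial_X\psi$ shows that all $X\in\g$ have period $v$. Since (O3) fails, $v=0$.

Nachbin's theorem \cite{Nac} states that a unital subalgebra of $C^\infty(\R^k)$ is dense if it separates points and its gradients span $\R^k$ everywhere. Hence $\mathcal B=C^\infty(\R^k)$. As $\g$ contains the constant fields, the claim follows.
\end{proof}

\section{Polynomial approximation rates}\label{sec:rate}

Density gives no bound on the number of brackets needed for a prescribed accuracy. We avoid this difficulty by using only finitely many elements of $\g^\circ$ on each compact set. In this section all ResNets are $\F$-ResNets, and all sets of vector fields are uniformly bounded and uniformly Lipschitz on compact subsets of their domain.

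\begin{definition}[Cheap vector fields]\label{def:cheap}
A set $\mathcal X$ of vector fields on an open set $U\subseteq\R^k$ is \emph{cheap on $U$} if for every compact $K\subset U$ there is $C\ge2$ with the following property. For all $X\in\mathcal X\cup(-\mathcal X)$ and $\delta\in(0,1/C]$ there is $\tau\in[\delta^C,\delta]$ such that $\id+\tau X$ is $C\tau\delta$-realized on $K$ at cost at most $\delta^{-C}$.
\end{definition}

Finite unions of cheap sets are cheap. A single field $X$ is called cheap if $\{X\}$ is.

\begin{lemma}\label{lem:flows}
Let $\mathcal X$ be cheap on $U$ and let $K\subset U$ be compact. There is $C$ such that for all $X_1,\dots,X_m\in\mathcal X$, $t_1,\dots,t_m\in\R$, and $\eps\in(0,\frac12]$ the map $e^{t_mX_m}\circ\dots\circ e^{t_1X_1}$ is $\eps$-realized, on the set of points whose entire trajectory stays in $K$, at cost at most $(me^T/\eps)^C$. Here $T=\sum_j\abs{t_j}$.
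\end{lemma}

\begin{proof}
Let $K'\subset U$ be the closed $r$-neighbourhood of $K$ for a small $r>0$. Let $C_0$ be a constant for $K'$ in Definition~\ref{def:cheap} that also bounds the fields and their Lipschitz constants on $K'$. Given $\delta$, replace $e^{t_jX_j}$ by $\lfloor\abs{t_j}/\tau_j\rfloor$ copies of the ResNet for $\id+\tau_j\operatorname{sgn}(t_j)X_j$. One copy turns a deviation $\eta\le r$ from the exact trajectory into at most $(1+C_0\tau_j)\eta+2C_0^2\tau_j\delta$. The time left over in each factor adds at most $C_0\delta$. The deviation is therefore at most $2C_0^2(T+m)e^{C_0T}\delta$, provided that this number is at most $r$. Choose $\delta$ so that it equals $\min\{r,\eps\}$. Then $\mathscr Q\le C_0T\delta\le\eps$, and the cost is at most $T\delta^{-2C_0}$.
\end{proof}

To prove that a set of fields $Y$ is cheap, it therefore suffices to obtain $\id\pm\tau Y+O(\tau\delta)$ as a composition of $\delta^{-O(1)}$ flows from a cheap set. The total time must be $O(\log(1/\delta))$, the trajectories must stay in a fixed compact set, and the constants must be uniform in $Y$.

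\begin{lemma}\label{lem:avg}
\begin{enumerate}[label=\roman*)]
\item Let $\mathcal X$ be cheap on $U$ and let $\mathcal Y$ be a set of fields on $U$. Suppose that for every compact $K\subset U$ there is $C$ such that, for all $\delta\le1/C$, every $Y\in\mathcal Y$ is within $\delta$ on $K$ of a sum $\sum_jc_jX_j$ of at most $\delta^{-C}$ terms with $X_j\in\mathcal X$ and $\sum_j\abs{c_j}\le C$. Then $\mathcal Y$ is cheap on $U$.
\item Every element of $\g^\circ$ is cheap on $\R^k$.
\end{enumerate}
\end{lemma}

\begin{proof}
For i), the composition of the flows $e^{\pm\delta c_jX_j}$ equals $\id\pm\delta Y+O(\delta^2)$.

For ii), constant fields are realized by biases. For $f\in\F$ and $r>0$ the set $\{f(\cdot-y):\norm y\le r\}$ is cheap, since the two blocks $(f,0,-y)$ and $(f,\pm\delta,y)$ realize $\id\pm\delta f(\cdot-y)$ exactly. Riemann sums and i) show that $f*\rho$ is cheap. By i), linear combinations of cheap fields are cheap. For smooth $X,Y$ we have $e^{-\delta Y}\circ e^{-\delta X}\circ e^{\delta Y}\circ e^{\delta X}=\id+\delta^2[X,Y]+O(\delta^3)$. So brackets of smooth cheap fields are cheap.
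\end{proof}

\begin{theorem}\label{thm:class}
For $k\in\N$ and a block family $\F$ on $\R^k$ the following are equivalent.
\begin{enumerate}[label=\alph*)]
\item $\F$ is universal.
\item $\F$ is unobstructed.
\item For every compact $K\subset\R^k$ there is $C$ such that for all $\eps\in(0,\frac12]$ and all $1$-Lipschitz vector fields $g$ with $\norm{g(0)}\le1$ the map $e^g$ is $\eps$-realized on $K$ by an $\F$-ResNet of cost at most $\eps^{-C}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Writing $e^g$ as an iterate of $e^{g/m}$ shows that c) implies a), and a) implies b) by Lemma~\ref{lem:nec}. Assume b). By Lemma~\ref{lem:flows} it suffices to show that the set of fields $g$ in c) is cheap on $\R^k$. Fix a compact set $K$ and a closed ball $B$ about $0$ that contains $K$ in its interior. Throughout, $\delta>0$ is sufficiently small.

\textbf{Step i): a contraction.} By Proposition~\ref{prop:dense} the space $\g^\circ$ is dense, so it attains every finite jet at $0$. Approximate the field $-x$ in $C^1(B)$ and correct the $1$-jet by a small combination of fixed elements of $\g^\circ$. This gives $E\in\g^\circ$ with $E(0)=0$, $DE(0)=-I$, and $\norm{DE+I}\le\frac12$ on $B$. Its flow contracts $B$ to $0$. By Sternberg's theorem \cite{Ste}, a smooth field is smoothly linearizable near a nonresonant sink. So there are smooth coordinates $y$ near $0$ in which $E=-y$. After multiplying them by a constant, we may assume that they cover $\{\norm y<20\}$. Write $U_r=\{\norm y<r\}$.

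Steps ii)--iv) are carried out in these coordinates. This is permitted because, for $\tau\le\delta$, the map $\id+\tau Y$ agrees with $e^{\tau Y}$ up to $O(\tau\delta)$ in either coordinate system.

\textbf{Step ii): polynomial fields.} Let $P$ be a homogeneous polynomial field of degree $m\le3$ in $y$. Choose $X\in\g^\circ$ with $m$-jet $P$. Then $X_\delta(y)=\delta^{-m}X(\delta y)$ equals $P+O(\delta)$ in $C^1$ on compact subsets of $U_{20}$. With $T=\log(1/\delta)$ and $\tau=\delta^{m+1}$ we obtain
\[
e^{-TE}\circ e^{\pm\delta^2X}\circ e^{TE}=e^{\pm\tau X_\delta}=\id\pm\tau P+O(\tau\delta).
\]
Trajectories that start in a compact subset of $U_{20}$ stay in a fixed compact subset. Hence $P$ is cheap on $U_{20}$. By Lemma~\ref{lem:avg}, so is every bounded set of polynomial fields of degree at most $3$.

\textbf{Step iii): spline fields.} Consider parameters $v,w\in\R^k$ and $b\in\R$ with
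\begin{equation}\label{eq:par}
\norm v=1,\qquad\langle v,w\rangle=1,\qquad\norm w\le2,\qquad\abs b\le3,
\end{equation}
and put $s=\langle v,y\rangle-b$. We claim that the fields $\abs s^3w$ form a cheap set on $U_2$. Let $Z=s(1-s^2)w$ and $T=\frac12\log(1/\delta)$. The map $e^{TZ}$ moves points parallel to $w$ and changes $s$ into
\[
\sigma(s)=\frac{s}{(\delta+(1-\delta)s^2)^{1/2}},\qquad\text{where}\qquad\frac{\delta}{\sigma'(s)}=(\delta+(1-\delta)s^2)^{3/2}=\abs s^3+O(\delta).
\]
On $[-6,6]$ both $1/\sigma'$ and $\abs{\sigma''}$ are at most $\delta^{-C_0}$ for an absolute constant $C_0\ge1$. Let $\tau=\delta^{4C_0}$. On $U_2$ we have $\abs s\le5$, and $e^{-TZ}\circ e^{\pm\tau\delta w}\circ e^{TZ}$ changes $s$ into
\[
\sigma^{-1}(\sigma(s)\pm\tau\delta)=s\pm\frac{\tau\delta}{\sigma'(s)}+O(\tau^2\delta^{2-4C_0})=s\pm\tau\abs s^3+O(\tau\delta).
\]
This composition therefore equals $\id\pm\tau\abs s^3w+O(\tau\delta)$. Along its trajectories $s$ changes by at most $5$, so $\norm y\le12$. The claim follows from Step ii).

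\textbf{Step iv): smooth fields.} The fields $Y$ with support in $U_2$ and $C^{k+5}$-norm at most $1$ form a cheap set on $U_2$. Indeed, their Fourier transforms satisfy $\int(1+\norm\xi)^4\norm{\hat Y(\xi)}\,d\xi=O(1)$. Fourier inversion writes $Y$ as an integral of fields $\psi(\langle v,y\rangle)u$, where $u,v$ are unit vectors and $\psi$ is a sine or cosine of frequency $\norm\xi$. On $U_2$ we may multiply $\psi$ by a fixed smooth cutoff that equals $1$ on $[-2,2]$ and is supported in $[-3,3]$. Then
\[
\psi(t)=\frac1{12}\int_{-3}^3\psi^{(4)}(b)\abs{t-b}^3\,db,\qquad\psi^{(4)}=O\bigl((1+\norm\xi)^4\bigr).
\]
Moreover, $u$ is a combination with bounded coefficients of $v$ and $u+(1-\langle v,u\rangle)v$, and both of these vectors are admissible as $w$ in \eqref{eq:par}. So on $U_2$ the field $Y$ is an integral of the fields of Step iii) against a signed measure of total variation $O(1)$. These fields depend in a Lipschitz way on their parameters, which range over a compact finite-dimensional set. We discretize this set and apply Lemma~\ref{lem:avg}.

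\textbf{Step v): Lipschitz fields.} Fix $T_0$ such that $\Psi=e^{T_0E}$ maps $B$ into $U_1$. Fix a smooth cutoff $\chi$ that equals $1$ near $K$ and is supported in the interior of $B$. Let $g$ be as in c) and let $g_\delta$ be its mollification at scale $\delta$. Then $g_\delta=g+O(\delta)$, and $\chi g_\delta$ has $C^1$-norm $O(1)$ and $C^{k+5}$-norm $O(\delta^{-k-5})$. Hence the push-forward $Y$ of $\delta^{k+6}\chi g_\delta$ under $\Psi$ belongs to the set of Step iv). With $\tau=\delta^{k+7}$ we have on $K$
\[
\Psi^{-1}\circ e^{\pm\delta Y}\circ\Psi=e^{\pm\tau\chi g_\delta}=\id\pm\tau g+O(\tau\delta).
\]
By Lemma~\ref{lem:flows}, the maps $\Psi$, $e^{\pm\delta Y}$, and $\Psi^{-1}$ are $\tau\delta$-realized at cost $\delta^{-O(1)}$ on $B$, $U_{3/2}$, and $\Psi(B)$, respectively. Their Lipschitz constants are bounded, and $\Psi(B)$ is a neighbourhood of $\Psi(K)$. The concatenation of the three ResNets is as required in Definition~\ref{def:cheap}.
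\end{proof}

For a square layer the criterion can be read off from the weights.

\begin{corollary}\label{cor:square}
Let $a\colon\R\to\R$ be Lipschitz, not affine, and not periodic, and let $W_1,W_2\in\R^{k\times k}$ be invertible. The single block $W_2a(W_1x)$ is universal if and only if $W_1W_2$ has a nonzero diagonal entry and the directed graph of its nonzero entries is strongly connected. In particular, it is universal for almost all $W_1,W_2$.
\end{corollary}

\begin{proof}
The obstructions are invariant under linear changes of coordinates. So we consider $Ma(y)$, where $M=W_1W_2$ has columns $m_j$. Conditions (O1) and (O3) fail. Since $a'$ is not constant, a subspace $V$ is invariant in the sense of (O2) exactly when $m_j\be_j^\top V\subseteq V$ for all $j$. For such a $V\neq\{0\}$ let $J$ be the set of coordinates that do not vanish on $V$. Then $m_j\in V\subseteq\R^J$ for $j\in J$, and invertibility gives $V=\R^J$. So (O2) means that $M$ preserves a nontrivial coordinate subspace, that is, the graph is not strongly connected.

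Condition (O4) means that each function $M_{jj}a'+\langle\lambda,m_j\rangle a$ is constant. If the diagonal vanishes, this holds with $\lambda=0$. If some $M_{jj}\ne0$, it forces $a$ to be affine or an exponential plus a constant. Both are excluded by the assumptions on $a$.
\end{proof}

\section{Simulation of FNNs by local blocks}\label{sec:local}

We now let a family on $\R^k$ act on a larger state space.

\begin{definition}[Local copies]
For a block family $\F$ on $\R^k$ and $n\ge k$, let $\F^{[n]}$ be the block family on $\R^n$ of all maps $x\mapsto\Pi^\top f(\Pi x)$, where $f\in\F$ and $\Pi\colon\R^n\to\R^k$ selects an ordered $k$-tuple of distinct coordinates.
\end{definition}

Theorem~\ref{thm:class} provides only polynomial accuracy at polynomial cost. We therefore need computations that tolerate noise.

\begin{definition}[Gates and noisy runs]
Let $\Lambda\ge2$. A \emph{gate of size $\Lambda$} on $\R^n$ is a map $e^g$, where $g$ is a vector field in at most two of the coordinates, $\norm{g(0)}\le\Lambda$, and $g$ and all $e^{tg}$ with $t\in[0,1]$ are $\Lambda$-Lipschitz.

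A map $\Psi\colon K\to\R^n$ is \emph{$(\Lambda,\eps)$-computable} if there are $r\le\Lambda$ gates $G_1,\dots,G_r$ of size $\Lambda$ such that every \emph{noisy run}
\[
x_0\in K,\qquad\norm{x_j-G_j(x_{j-1})}\le1/\Lambda\quad(1\le j\le r)
\]
satisfies $\max_j\norm{x_j}\le\Lambda$ and $\norm{x_r-\Psi(x_0)}\le\eps$. A function $u\colon[-1,1]^d\to\R$ is \emph{$(\Lambda,\eps)$-computable in dimension $n>d$} if the same holds for all runs with $x_0=(x,0)$, $x\in[-1,1]^d$, with the last requirement replaced by $\abs{\langle\be_n,x_r\rangle-u(x)}\le\eps$.
\end{definition}

These properties persist when $\Lambda$ is increased, so computations can be concatenated. Unused coordinates can be added without harm. A \emph{shear gate} is an assignment $x_i\leftarrow x_i+\psi(x_j)$ with $i\ne j$ and $\psi$ Lipschitz, or a translation of one coordinate. Its size is at most $2+\abs{\psi(0)}+\operatorname{Lip}(\psi)$.

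\begin{lemma}\label{lem:compile}
Let $k\ge2$ and let $\F$ be unobstructed on $\R^k$. There is $C$, depending only on $\F$, with the following property. If $\eps\in(0,1]$ and $u$ is $(\Lambda,\eps)$-computable in dimension $n\ge k$, then there are $S\in[1,\Lambda^C]$ and an $\F^{[n]}$-ResNet $\Theta$ with $\mathscr P(\Theta)\le(\Lambda/\eps)^C$, $\mathscr Q(\Theta)\le\eps$, and
\[
\sup_{x\in[-1,1]^d}\abs[\big]{u(x)-S\langle\be_n,\mathscr R\Theta(x/S,0)\rangle}\le\eps .
\]
\end{lemma}

\begin{proof}
We may assume that $\Lambda$ is an integer. Put $S=\Lambda^4$ and $\eta=\eps\Lambda^{-7}$. For a gate $e^g$, $\norm x\le\Lambda$, and $t\in[0,1]$ we have $\norm{e^{tg}(x)-x}\le\Lambda\norm{g(x)}$, and hence $\norm{e^{tg}(x)}\le S$. Regard $\tilde g(y)=g(Sy)/(S\Lambda)$ as a field in $k$ coordinates that include those of the gate. By Theorem~\ref{thm:class}, the map $e^{\tilde g}$ is $\eta$-realized on the ball of radius $2$ at cost $\eta^{-O(1)}$.

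The first $\Lambda$ iterates of $e^{\tilde g}$ are $\Lambda$-Lipschitz. Thus $\Lambda$ copies of this ResNet, started at $x/S$, stay in that ball and reach $e^g(x)/S$ with error at most $\Lambda^2\eta$. In the original scale the error is at most $S\Lambda^2\eta\le1/\Lambda$. Treating all gates in this way produces a noisy run. The total cost is at most $\Lambda^2\eta^{-O(1)}$, and $\mathscr Q\le\Lambda^2\eta\le\eps$.
\end{proof}

The next lemma evaluates a wide network with no storage besides its input and output coordinates.

\begin{lemma}\label{lem:shallow}
Let $a$ be Lipschitz and $D\in\N$. There is $C$ such that the following holds for all $P\ge2$. Let $F\colon\R^m\to\R$ be the realization with activation $a$ of an FNN of depth at most $D$ with at most $P$ parameters, all of modulus at most $P$. Then $(x,z)\mapsto(x,z+F(x))$ is $(P^C,2/P)$-computable on $[-P,P]^{m+1}$. We allow $m=0$, in which case $F$ is constant.
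\end{lemma}

\begin{proof}
Call $G\colon\R^m\to\R$ \emph{$Q$-simple} if $(x,z)\mapsto(x,z+G(x))$ is exactly a composition of at most $Q$ shear gates of size $Q$ on $\R^{m+1}$, such that all initial segments of the composition and their inverses are $Q$-Lipschitz. Then $G$ is $Q$-Lipschitz, and every segment is $Q^2$-Lipschitz. An exact run from $x_0$ has norm at most $Q\norm{x_0}+Q^4$, and noise of size $1/\Lambda$ changes it by at most $Q^3/\Lambda$. It therefore suffices to find a $P^{O(1)}$-simple $G$ with $\abs{G-F}\le1/P$ on $[-P,P]^m$.

For the rest of the proof, simple means $P^{O(1)}$-simple. Concatenation shows that a sum of $P^{O(1)}$ simple functions is simple. Write $x=(x_1,x')$. If $G(x')$ is simple and $\abs{\psi(0)}+\operatorname{Lip}(\psi)\le P^{O(1)}$, then $\psi(x_1+G(x'))$ is simple. Indeed, it is added to $z$ by
\begin{equation}\label{eq:borrow}
x_1\leftarrow x_1+G(x'),\qquad z\leftarrow z+\psi(x_1),\qquad x_1\leftarrow x_1-G(x'),
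\end{equation}
where the third assignment runs the gates of the first backwards.

We argue by induction on $D$. If $D=1$ or $m=0$, then $F$ is affine and simple. Otherwise $F=c_0+\sum_jc_ja(F_j)$, where the $F_j$ have depth at most $D-1$. The Lipschitz constants of $F$ and $F_j$ and their values on the cube are bounded by $P^{O(1)}$. We interpolate piecewise linearly in $x_1$, with $P^{O(1)}$ equidistant nodes $\alpha$ and hat functions $\chi_\alpha$. This approximates $F$ within $1/(3P)$ by
\[
c_0+\sum_{\alpha,j}H_{\alpha,j}\bigl(x_1,F_j(\alpha,x')\bigr),\qquad H_{\alpha,j}(s,r)=c_j\chi_\alpha(s)a(r).
\]
Each $H_{\alpha,j}$ is needed on a square of side $P^{O(1)}$, on which its values and its Lipschitz constant are bounded by $P^{O(1)}$. Cut it off outside the square, extend it periodically, and take a Fej\'er mean. This approximates it, within any prescribed negative power of $P$, by a sum of $P^{O(1)}$ terms $\gamma\cos(\omega s+\omega'r+\beta)$ with $\abs\gamma,\abs\omega,\abs{\omega'}\le P^{O(1)}$. After a small perturbation of the frequencies $\omega=0$ we also have $1/\abs\omega\le P^{O(1)}$. Hence $F-c_0$ is within $2/(3P)$ of a sum of $P^{O(1)}$ functions
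\[
\psi\bigl(x_1+\tfrac{\omega'}{\omega}F_j(\alpha,x')\bigr),\qquad\psi(t)=\gamma\cos(\omega t+\beta).
\]
Apply the induction hypothesis to $\frac{\omega'}\omega F_j(\alpha,\cdot)$ with a sufficiently large power of $P$ in place of $P$. The additional error is then at most $1/(3P)$, and the resulting sum is simple by \eqref{eq:borrow}.
\end{proof}

For networks of unbounded depth we use more coordinates and a digital computation.

\begin{lemma}\label{lem:deep}
There is $C$ such that the following holds for all $P\ge2$ and $\eps\in(0,1]$. Let $u\colon[-1,1]^d\to[-P,P]$ be $P$-Lipschitz. Suppose that $u$ is uniformly within $\eps$ of a ReLU network with at most $P$ parameters, all of modulus at most $2^P$. Then $u$ is $((P/\eps)^C,4\eps)$-computable in a dimension $n\le(P/\eps)^C$.
\end{lemma}

\begin{proof}
In this proof polynomial means $(P/\eps)^{O(1)}$. Note that $d\le P$. The intermediate values of the network and its amplification of rounding errors are at most $2^{O(P^2)}$. It can therefore be evaluated within $\eps$ in fixed-point arithmetic with polynomially many digits, and hence by a NAND circuit of polynomial size.

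Let $1/\gamma$ and $J$ be powers of two of polynomial size with $\gamma\sqrt dP\le\eps$. For $j\in\{0,\dots,J-1\}$ consider the bits $\mathbf 1_{\{x_i>t\}}$, where $i\le d$ and $t\in\gamma(\mathbb Z+j/J)\cap[-2,2]$. They determine a dyadic point of the cube within distance $\gamma\sqrt d$ of $x$. So a NAND circuit of polynomial size maps them to bits $o_{j,l}$ with
\[
\abs[\Big]{c_0+\sum_lc_lo_{j,l}-u(x)}\le3\eps,\qquad\abs{c_0}+\sum_l\abs{c_l}=O(P),
\]
where $c_0$ and the $c_l$ are fixed coefficients of a binary expansion.

We implement all $J$ circuits by shear gates. For each input bit we write $\min\{1,\max\{0,(x_i-t)J/\gamma\}\}$ into a fresh coordinate. This equals the bit unless $t<x_i<t+\gamma/J$. For each $x$ this exception affects at most $d$ values of $j$. For each NAND gate we add its two inputs to a fresh coordinate $r$ and write $\min\{1,\max\{0,5-3r\}\}$ into another fresh coordinate. Finally we add $J^{-1}\sum_j(c_0+\sum_lc_lo_{j,l})$ to the last coordinate.

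Let $\nu$ be the number of gates divided by $\Lambda$, so that $\nu$ bounds the total noise. Choose $\Lambda$ so that $\nu(1+J/\gamma)\le\frac1{10}$. For an unaffected $j$ each sum $r$ is within $\frac13$ of its correct value, so by induction every NAND gate writes the correct bit. For the other $j$ the outputs stay within $\nu$ of $[0,1]$. The final error is at most $3\eps+O(Pd/J+P\nu)$. This is at most $4\eps$ for suitable polynomial $J$ and $\Lambda$.
\end{proof}

\section{ResNet approximations for Kolmogorov PDEs}\label{sec:pde}

The conditions in the following setting are implied by the hypotheses of \cite[Proposition 4.2]{BS}, after enlarging $\kappa$.

\begin{setting}\label{set}
Let $T>0$, $\kappa\ge1$, and $a\in C(\R,\R)$. For each $d\in\N$ let $A_d\in\R^{d\times d}$ be symmetric and positive semidefinite, and let $\varphi_d\colon\R^d\to\R$ and $\mu_d\colon\R^d\to\R^d$ satisfy for all $x,y\in\R^d$
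\begin{gather*}
\abs{\varphi_d(0)}+\norm{\mu_d(0)}+\tr(A_d)\le\kappa d^\kappa,\qquad\norm{\mu_d(x)-\mu_d(y)}\le\kappa\norm{x-y},\\
\abs{\varphi_d(x)-\varphi_d(y)}\le\kappa d^\kappa(1+\norm x^\kappa+\norm y^\kappa)\norm{x-y}.
\end{gather*}
For $\delta\in(0,1]$ let $\theta^0_{d,\delta}$ and $\theta^1_{d,\delta}$ be FNNs with at most $\kappa d^\kappa\delta^{-\kappa}$ parameters such that for all $x\in\R^d$
\[
\abs{\varphi_d(x)-\mathcal R_a\theta^0_{d,\delta}(x)}+\norm{\mu_d(x)-\mathcal R_a\theta^1_{d,\delta}(x)}\le\delta\kappa d^\kappa(1+\norm x^\kappa).
\]
Let $u_d\in C([0,T]\times\R^d,\R)$ be the viscosity solution of at most polynomial growth of
\[
\partial_tu_d=\langle\nabla_xu_d,\mu_d\rangle+\tr(A_d\operatorname{Hess}_xu_d),\qquad u_d(0,\cdot)=\varphi_d .
\]
\end{setting}

In the main result the family $\F$ need not be related in any way to the activation $a$ or to the PDE.

\begin{theorem}\label{thm:main}
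Let $k\ge2$ and let $\F$ be a universal, or equivalently unobstructed, block family on $\R^k$. Assume Setting~\ref{set} and one of the following conditions.
\begin{enumerate}[label=(\Alph*)]
\item The activation $a$ is Lipschitz, and the FNNs $\theta^0_{d,\delta},\theta^1_{d,\delta}$ have depth at most $\kappa$ and parameters of modulus at most $\kappa d^\kappa\delta^{-\kappa}$.
\item The activation $a$ is the ReLU, and the parameters of $\theta^0_{d,\delta},\theta^1_{d,\delta}$ have modulus at most $\exp(\kappa d^\kappa\delta^{-\kappa})$.
\end{enumerate}
Then there is $c\in\R$ such that for all $d\in\N$ and $\eps\in(0,1]$ there are $n\ge\max\{d+1,k\}$, $S\ge1$, and an $\F^{[n]}$-ResNet $\Theta$ with $n+S+\mathscr P(\Theta)\le cd^c\eps^{-c}$, $\mathscr Q(\Theta)\le\eps$, and
\[
\sup_{x\in[-1,1]^d}\abs[\big]{u_d(T,x)-S\langle\be_n,\mathscr R\Theta(x/S,0)\rangle}\le\eps .
\]
Under (A) one can take $n=\max\{d+1,k\}$.
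\end{theorem}

\begin{proof}
We omit the index $d$. A quantity is called \emph{polynomial} if it is at most $cd^c\eps^{-c}$ with $c$ independent of $d$ and $\eps$. By Lemma~\ref{lem:compile} it suffices to show that $u(T,\cdot)$ is $(\Lambda,8\eps)$-computable with polynomial $\Lambda$, in dimension $d+1$ under (A) and in a polynomial dimension under (B). We first choose finitely many driving paths, then arrange them in one reversible program, and finally implement the program by gates.

\textbf{Step i): choice of paths.} For a continuous path $w\colon[0,T]\to\R^d$ with $w(0)=0$, let $\Phi^w_t(x)$ be the solution of $x_t=x+\int_0^t\mu(x_s)\,ds+w(t)$. Let $[w]$ be the H\"older seminorm of $w$ with exponent $\frac14$. By Gronwall's inequality, $\Phi^w_t$ and its inverse are $e^{\kappa T}$-Lipschitz, and
\[
\norm{\Phi_t^w(x)}\le e^{\kappa T}\bigl(\norm x+T\norm{\mu(0)}+T^{1/4}[w]\bigr).
\]
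Let $W$ be $\sqrt{2A}$ times a standard Brownian motion. The Feynman--Kac formula \cite[Theorem 3.1]{JSW} states that $u(T,x)=\E[\varphi(\Phi^W_T(x))]$. Estimating each coordinate of $W$ separately gives $\E([W]^q)\le C_{q,T}\tr(A)^{q/2}$ for $q\ge2$. Hence the second moment of $\varphi(\Phi_T^W(x))$ is polynomial, uniformly on the cube. By the Markov and Cauchy--Schwarz inequalities there is a polynomial $H$ such that conditioning on $[W]\le H$ changes the expectation by at most $\eps$, uniformly on the cube.

For $[w]\le H$, the values and the Lipschitz constant of $\varphi\circ\Phi^w_T$ on the cube are bounded by a polynomial $B\ge2$. The cube has an $\eps/B$-net with at most $(2B\sqrt d/\eps)^d$ points. By Hoeffding's inequality, the average of $M$ independent conditioned samples deviates from its mean by more than $\eps$ at a given point with probability at most $2e^{-M\eps^2/(2B^2)}$. A union bound yields a polynomial $M$ and paths $w_1,\dots,w_M$ with $[w_m]\le H$ such that
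\begin{equation}\label{eq:mc}
v=\frac1M\sum_{m=1}^M\varphi\circ\Phi_T^{w_m}\qquad\text{satisfies}\qquad\sup_{[-1,1]^d}\abs{v-u(T,\cdot)}\le4\eps .
\end{equation}

\textbf{Step ii): a reversible program.} Let $h=T/N\le1$, where $N\in\N$ is chosen later. Put
\[
\Psi_{m,j}=\Phi^{w_m}_{jh}\circ(\Phi^{w_m}_{(j-1)h})^{-1},\qquad\Delta_{m,j}=w_m(jh)-w_m((j-1)h).
\]
The program acts on $(x,z)\in\R^{d+1}$. For $m=1,\dots,M$ it applies $\Psi_{m,1},\dots,\Psi_{m,N}$ to $x$, adds $\varphi(x)/M$ to $z$, and applies $\Psi_{m,N}^{-1},\dots,\Psi_{m,1}^{-1}$ to $x$. It maps $(x,0)$ to $(x,v(x))$. For $x$ in the cube all its states have norm at most $R-2$, where $R$ is polynomial and independent of $h$.

Suppose that each of the $M(2N+1)$ operations is performed with error at most $h\eta$ on the ball of radius $R$. The $x$-component of every initial segment of the program is one of the maps $\Phi^{w_m}_{jh}$. So the $x$-component of \emph{every} segment is $e^{2\kappa T}$-Lipschitz, however many paths it involves. As long as the states remain in the ball, the error in $x$ is therefore at most $3MTe^{2\kappa T}\eta$. The error in $z$ is at most $1+L$ times this bound, where $L$ is the Lipschitz constant of $\varphi$ on the ball. Fix $\eta\le1$, independent of $h$ and with $1/\eta$ polynomial, such that both errors are at most $\eps$. By induction the states do remain in the ball.

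Finally, the integral equation and $[w_m]\le H$ give for $\norm x\le R$
\begin{equation}\label{eq:euler}
\norm[\big]{\Psi_{m,j}^{\pm1}(x)-x\mp(h\mu(x)+\Delta_{m,j})}\le B_1h^{5/4},
\end{equation}
with $B_1$ polynomial and independent of $h$. We require $B_1h^{1/4}\le\eta/4$.

\textbf{Step iii): implementation under (A).} The addition of $\varphi(x)/M$ to $z$ is computable with any inverse polynomial error and polynomial $\Lambda$, by Lemma~\ref{lem:shallow} and Setting~\ref{set}. Translations are compositions of $d$ gates. By \eqref{eq:euler} it remains to compute $x\mapsto x\pm h\mu(x)$ with error at most $h\eta/2$. This map is not a shear, because $\mu_i$ depends on $x_i$.

Let $\chi_\alpha$ be the hat functions of a grid of mesh $\gamma=\eta/(8\kappa\sqrt d)$ that covers $[-R-1,R+1]$. Let $G_{i,\alpha}$ be the component $\mu_i$ with its $i$-th argument frozen at $\alpha$. On the ball of radius $R+1$, the field
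\[
\tilde\mu(x)=\sum_{i,\alpha}\chi_\alpha(x_i)G_{i,\alpha}(x)\be_i
\]
is within $\kappa\gamma\sqrt d=\eta/8$ of $\mu$. Fix $(i,\alpha)$ and put $s=\sqrt h$. Let $U$ be the map $x_i\leftarrow x_i\pm sG_{i,\alpha}(x)$. Let $V$ be the flow at time $s$ of the field $\bigl(\int_{-\infty}^{x_i}\chi_\alpha\bigr)\be_i$. Then $V^{\pm1}$ are gates of size $3$. Regarded as a map of the $i$-th coordinate, $V$ satisfies $V'(t)=1+s\chi_\alpha(t)+O(s^2/\gamma)$. Thus
\[
V(t+r)-r=V(t)+rs\chi_\alpha(t)+O\bigl(\abs rs(s+\abs r)/\gamma\bigr).
\]
Take $r=\pm sG_{i,\alpha}(x)$, which does not depend on $x_i$, and use $(V^{-1})'=1+O(s)$. On the ball of radius $R+1$ this gives
\[
V^{-1}\circ U^{-1}\circ V\circ U(x)=x\pm h\chi_\alpha(x_i)G_{i,\alpha}(x)\be_i+O(B_2h^{3/2}),
\]
with $B_2$ polynomial and independent of $h$.

The number of pairs $(i,\alpha)$ is polynomial and independent of $h$. So are the norms and Lipschitz constants of the summands of $\tilde\mu$. We can therefore choose a polynomial $N$ with two properties. First, the composition of all these commutators is within $h\eta/8$ of $\id\pm h\tilde\mu$ on the ball of radius $R$, and its intermediate states have norm at most $R+1$. Second, all segments of this composition are $2$-Lipschitz, since each of $U^{\pm1}$ and $V^{\pm1}$ is $e^{\kappa s}$-Lipschitz.

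Freezing an input and selecting an output of $\theta^1_{d,\delta}$ gives FNNs of depth at most $\kappa$ for $G_{i,\alpha}$. By Lemma~\ref{lem:shallow}, the maps $U^{\pm1}$ are computable with any inverse polynomial error and polynomial $\Lambda$. By the second property we can make the accumulated error of these computations at most $h\eta/4$. Hence every operation of the program is $(\Lambda,h\eta)$-computable on the ball of radius $R$ with polynomial $\Lambda$. Concatenation, Step ii), and \eqref{eq:mc} show that $u(T,\cdot)$ is $(\Lambda,5\eps)$-computable in dimension $d+1$ with polynomial $\Lambda$.

\textbf{Step iv): implementation under (B).} Choose a polynomial $N$ with $B_1h^{1/4}\le\eta/4$. Choose $\delta$ with $1/\delta$ polynomial such that the errors of $\theta^0_{d,\delta}$ and $\theta^1_{d,\delta}$ on the ball of radius $R$ are at most $h\eta/2$. In the definition of $v$, replace $\varphi$ by $\mathcal R_a\theta^0_{d,\delta}$ and each step $\Psi_{m,j}$ by $\id+h\mathcal R_a\theta^1_{d,\delta}+\Delta_{m,j}$. The estimate of Step ii), applied to each forward pass separately, shows that the result is within $\eps$ of $v$ on the cube.

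Since $t=a(t)-a(-t)$, this Monte Carlo Euler average is the realization of a ReLU network, as in \cite{JSW}. That network has at most $P$ parameters, all of modulus at most $2^P$, for a polynomial $P\ge B$. Lemma~\ref{lem:deep}, applied to $v$, and \eqref{eq:mc} show that $u(T,\cdot)$ is $(\Lambda,8\eps)$-computable in a polynomial dimension with polynomial $\Lambda$. This completes the proof.
\end{proof}

If $\F$ is finite, the local copies can be visited in a fixed cyclic order, with $h_i=0$ and $b_i=0$ where a copy is not needed. This multiplies the cost by at most $\abs\F n^k$. The layers then depend on the PDE only through their step sizes and biases.

\begin{corollary}[One neuron per block]\label{cor:neuron}
Let $\varrho\colon\R\to\R$ be Lipschitz and not affine, and assume Setting~\ref{set} together with (A) or (B). Then the conclusion of Theorem~\ref{thm:main} holds with $k=2$ for the family $\F$ consisting of the two blocks
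\[
(x_1,x_2)\mapsto\bigl(\varrho(\beta x_1),2\varrho(\beta x_1)\bigr),\qquad\beta\in\{1,\sqrt2\}.
\]
If $\varrho$ is not periodic, the block with $\beta=1$ suffices.
\end{corollary}

\begin{proof}
The family $\F^{[2]}$ consists of the blocks $\varrho(\beta x_1)(1,2)$ and $\varrho(\beta x_2)(2,1)$, and it has the same local copies as $\F$. We check that it is unobstructed. Condition (O1) fails. A line $V$ as in (O2) would contain one of the vectors $(1,2)$ and $(2,1)$, and then also the other. If $p$ is a common period, then $p_i$ and $\sqrt2p_i$ are periods of the nonconstant continuous function $\varrho$, so $p=0$. For nonperiodic $\varrho$ this follows from $\beta=1$ alone. Condition (O4) would make $\varrho'+\lambda'\varrho$ constant for some $\lambda'\in\R$, which is impossible as in Corollary~\ref{cor:square}.
\end{proof}

\begin{proposition}[Minimality of the state dimension]
The state dimension $d+1$ under (A) cannot be lowered, for any block family, even if arbitrary affine input and output maps are allowed.
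\end{proposition}

\begin{proof}
Let the state dimension be at most $d$. If the input map is not injective, the output is constant along a family of parallel lines. Otherwise the input map and the ResNet are homeomorphisms of $\R^d$, so the output function is constant or open. In all cases its maximum over $[-1,1]^d$ is attained on the boundary. The data $A_d=I$, $\mu_d=0$, and $\varphi_d(x)=-\sum_i\abs{x_i}$ satisfy Setting~\ref{set} and (A) with the ReLU. The corresponding function $u_d(T,\cdot)$ attains its maximum only at $0$, so it is not a uniform limit of such outputs.
\end{proof}

\section{Conclusion}\label{sec:conc}

A frozen family of Lipschitz residual blocks, used with free biases and small signed steps, either satisfies one of four explicit obstructions or approximates all Lipschitz flows at a polynomial rate. In the second case, and for $k\ge2$, its local copies overcome the CoD for the Kolmogorov PDEs of Setting~\ref{set} under (A) or (B). For these equations the recurrent and rank-constrained ResNets proposed for study in \cite{BS} thus lose only a polynomial factor. Lemmas~\ref{lem:compile}--\ref{lem:deep} do not refer to a PDE, so they also transfer other FNN approximation results that meet their hypotheses.

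The results have limitations. The exponents depend on the block family and are not explicit. We use steps of both signs, and the total time $\sum_i\abs{h_i}$ is polynomial rather than bounded. Unlike \cite{BS}, we restrict the activation and the weights of the coefficient networks, and we approximate uniformly on a cube rather than in $L^p$ on the whole space. We do not know whether state dimension $d+1$ suffices under (B) for every universal family, nor what the classification is when only positive steps are allowed. Finally, the theorems assert the existence of suitable step sizes and biases and make no claim about training.

\end{document}
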